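# Front propagation in the monotone scheme for $H^1$-regularized $L^p(\Omega)$ problems, $p\in(0,1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone scheme of Ito and Kunisch is studied as its smoothing parameter $\varepsilon$ tends to zero. On convex domains, and under a boundedness assumption on the data, the set where the iterates exceed $\varepsilon$ spreads asymptotically by at most $\delta=\frac12\sqrt{\alpha p/\beta}\,\varepsilon^{1-p/2}\log(1/\varepsilon)$ per step. For denoising of continuous nonnegative data on a box, started from a continuous function which is the largest minimizer on a prescribed support, the limit on the time scale $t=k\delta$ is identified for all but countably many $\beta$ and $t$. It is a minimizing movement whose support obeys a unit speed limit, and this limit is attained in examples. For general operators and nonnegative iterates, one step gains asymptotically at least as much as a smooth deformation of the domain of size $\delta$. For such iterates, $\sum_k\delta(\varepsilon_k)=\infty$ is the exact condition under which a continuation $\varepsilon_k\downarrow0$ drives the domain variation to zero along a subsequence for all data. For iterates that change sign, sufficiency is proved with the loss of a logarithm.

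**Key words.** $L^p$ minimization, sparsity, iteratively reweighted least squares, free boundary, minimizing movement, continuation

**AMS subject classifications.** 49M20, 49J45, 35R35, 65K10

## 1. Introduction.

Costs of $L^p$ type with $p\in(0,1)$ favor solutions of small support. To obtain existence in spite of their nonconvexity, Ito and Kunisch [12, section 5] added a gradient term and considered

$$\min\ J(u)=\frac12|Ku-f|_Y^2+\frac\alpha2|\nabla u|^2_{L^2}+\beta\int_\Omega|u|^p\,dx. \tag{1.1}$$

This is a free boundary problem of Alt–Phillips type [2]. For its solution they proposed the monotone scheme

$$-\alpha\Delta u_{k+1}+K^*Ku_{k+1}+\frac{\beta p}{\max(\varepsilon,|u_k|)^{2-p}}\,u_{k+1}=K^*f \tag{1.2}$$

with Neumann conditions. For fixed $\varepsilon>0$ they proved that a smoothed cost decreases and that a subsequence converges to one of its critical points.

Where $|u_k|\le\varepsilon$, the coefficient in (1.2) is of order $\varepsilon^{p-2}$, so $u_{k+1}$ is almost forced to vanish there. How, then, does the scheme enlarge a support that is too small, and how many steps does this take? The answer involves the two lengths

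$$\ell(\varepsilon)=\sqrt{\frac{\alpha}{\beta p}}\ \varepsilon^{1-p/2},\qquad \delta(\varepsilon)=\frac p2\,\ell(\varepsilon)\log\frac1\varepsilon. \tag{1.3}$$

Heuristically, $u_{k+1}$ enters $\{|u_k|\le\varepsilon\}$ with height proportional to $\ell$ and decays there like $e^{-\operatorname{dist}/\ell}$. It therefore stays above $\varepsilon$ over a distance $\ell\log(\ell/\varepsilon)\approx\delta$. The slope at the front appears only inside the logarithm. Thus the front should advance at a speed that does not depend on the force driving it.

Previous analyses address other aspects of such schemes. In finite dimensions, reweighted least squares with $p<1$ converges locally superlinearly under recovery assumptions [6, 16]. It is suggested in [16] that reducing $\varepsilon$ too quickly harms the method. Continuation in $\varepsilon$ for the discrete monotone scheme is used in [8]. For the convex $p$-Poisson problem, the related Kačanov iteration has rate bounds that deteriorate with the relaxation parameters [7].

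The closest results are those of Antil and Wachsmuth [3], extended in [15]. For a variant of (1.2) and any sequence $\varepsilon_k\downarrow0$, they show that weak limit points satisfy a stationarity system. That system does not test whether the support is large enough, and $u=0$ always satisfies it [3, Remark 5.8]. To our knowledge, the motion of the support under (1.2) has not been determined in the literature.

The paper is organized as follows. Section 2 contains the assumptions and a Harnack inequality with sharp exponential rate. In section 3 we show that $\delta$ is a speed limit.

In section 4 we take $K=I$, continuous $f\ge0$ on a box, and an initial function that is continuous and optimal on its support. Apart from countably many values of $\beta$, we identify the limit evolution in every dimension, with no regularity assumption on the evolving front. If $f>0$, $\beta$ is small, and the initial support is a union of balls of fixed radius, then the support follows Huygens' construction. In that case the global minimizer is reached after $(t_*+o(1))/\delta$ steps, where $t_*$ is the distance that the front has to cover.

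In section 5 we return to general $K$ and bound the decrease of the cost from below by the derivative with respect to domain variations. Section 6 deduces the criterion for continuation. In these two sections the length $\delta$ is obtained for nonnegative iterates, and the smaller length $\ell$ otherwise.

The interpretation of an iteration as a moving front, and the use of inner variations to analyze it, are modeled on the theory of thresholding schemes [9, 14]. Minimizing movements for fronts go back to [1]. Compactly supported subsolutions were used in [17] to find spreading speeds of order preserving recursions.

## 2. Preliminaries.

Let $\Omega\subset\mathbb R^n$ be a bounded convex domain and $Y$ a Hilbert space. After dividing $J$ by $\alpha$ we take $\alpha=1$. We minimize over $H^1(\Omega)\cap\mathcal C$, where $\mathcal C$ is either $L^2(\Omega)$ or its cone of nonnegative functions. Throughout, $K\in\mathcal L(L^2(\Omega),Y)$ and

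$$K^*f\in L^\infty(\Omega),\qquad K^*K=c_0+K_0,\quad 0\le c_0\in L^\infty(\Omega),\quad K_0\in\mathcal L(L^2(\Omega),L^\infty(\Omega)). \tag{2.1}$$

This covers $K=I$ with bounded $f$, convolutions with $L^2$ kernels, and the control-to-state map of the Poisson equation for $n\le3$. Set

$$w_\varepsilon(t)=\beta p\max(\varepsilon,|t|)^{p-2},\qquad \Psi_\varepsilon(t)=\beta\Big(1-\frac p2\Big)\varepsilon^p+\int_0^tw_\varepsilon(s)s\,ds.$$

Then $\max w_\varepsilon=\ell^{-2}$ and $\int_{\mathbb R}w_\varepsilon=C\varepsilon^{p-1}$. Moreover, $0\le\Psi_\varepsilon(t)-\beta|t|^p\le\beta\varepsilon^p$, and $\Psi_\varepsilon$ is nondecreasing in $\varepsilon$. We denote by $J_\varepsilon$ the functional $J$ with $\beta|u|^p$ replaced by $\Psi_\varepsilon(u)$. We write $L=\log(1/\varepsilon)$ and often omit the index $\varepsilon$. Note that $\ell^2\ll\varepsilon\ll\ell\ll\delta\ll\varepsilon^{1/2}$ as $\varepsilon\to0$.

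Fix $u_0\in H^1(\Omega)\cap\mathcal C$ and $1>\varepsilon_0\ge\varepsilon_1\ge\dots>0$. With $V_k=w_{\varepsilon_k}(u_k)$, let $u_{k+1}$ be the minimizer over $H^1(\Omega)\cap\mathcal C$ of

$$Q_k(v)=\frac12|Kv-f|_Y^2+\int_\Omega\Big(\frac12|\nabla v|^2+\Psi_{\varepsilon_k}(u_k)+\frac12V_k(v^2-u_k^2)\Big)dx.$$

For $\mathcal C=L^2(\Omega)$ this is (1.2). The iterates $u_k$, $k\ge1$, are nonnegative if $\mathcal C$ is the cone, and also if $K=I$ and $f\ge0$.

Since $\Psi_\varepsilon(t)$ is concave in $t^2$, we have $Q_k\ge J_{\varepsilon_k}$, with equality at $u_k$. As in [12, 3], the decrease $d_k=J_{\varepsilon_k}(u_k)-J_{\varepsilon_k}(u_{k+1})$ therefore satisfies

$$d_k\ge\frac12\int_\Omega\big(|\nabla(u_{k+1}-u_k)|^2+V_k(u_{k+1}-u_k)^2\big)dx,\qquad\sum_kd_k\le J_{\varepsilon_0}(u_0). \tag{2.2}$$

Constants below may depend on the data and on $u_0$, but not on $k$ or on the sequence $\{\varepsilon_k\}$.

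**LEMMA 2.1.** *There is $M>0$ such that for $k\ge1$*

$$-\Delta u_k+V_{k-1}u_k=F_k,\qquad |u_k|_{H^1}+|u_k|_{L^\infty}+|F_k|_{L^\infty}\le M, \tag{2.3}$$

*where the equation holds weakly with Neumann conditions. Moreover, $\Delta u_k$ is bounded in $L^1(\Omega)$, and for bounded continuous $\omega\ge0$*

$$\int_\Omega\omega(u_k)|\nabla u_k|^2\,dx\le M|\Omega|\int_{\mathbb R}\omega\,dt. \tag{2.4}$$

*Proof.* We have $J(u_k)\le J(u_0)+\beta|\Omega|$. By Poincaré's inequality and the subadditivity of $|\cdot|^p$, this bounds $u_k$ in $H^1$. Hence $g=K^*f-K_0u_k$ is bounded in $L^\infty$, and

$$-\Delta u_k+(c_0+V_{k-1})u_k=g+\mu.$$

Here $\mu=0$ without constraint. For the cone, $0\le\mu\le g^-$ by the Lewy–Stampacchia inequality [13]. As $c_0+V_{k-1}\ge0$, Stampacchia's truncation method gives $|u_k|_{L^\infty}\le C(|u_k|_{L^2}+|g|_{L^\infty})$, and (2.3) follows.

Testing (2.3) with approximations of $\operatorname{sgn}u_k$ gives $|V_{k-1}u_k|_{L^1}\le M|\Omega|$. Testing with $\int_0^{u_k}\omega\,dt$ gives (2.4). ∎

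In particular, $u_k\in W^{2,q}_{loc}(\Omega)$ for $k\ge1$ and all $q<\infty$.

**LEMMA 2.2.** *Let $\theta\in(0,1)$ and $M>0$, and let $\varepsilon$ be sufficiently small. Suppose that $u\ge0$ solves $-\Delta u+Vu=F$ in $B(x_0,\delta)$, with $0\le V\le\ell^{-2}$ and $|F|\le M$. Then for $|x-x_0|\le\theta\delta$*

$$u(x_0)\le H\max(\varepsilon,u(x)),\qquad H=CL^n\varepsilon^{-\theta p/2}.$$

*Proof.* The function $U=u+M\ell^2$ satisfies $|\Delta U|\le\ell^{-2}U$. Rescale so that $\ell=1$ and $x_0=0$. Harnack's inequality [10, Theorem 8.20] gives $U\ge cU(0)$ on $\bar B(0,1)$.

Suppose that $\rho=|x|>1$. The radial function $\phi(s)=s^{-n}e^{-s}$ satisfies

$$\Delta\phi=\big(1+(n+1)s^{-1}+2ns^{-2}\big)\phi\ge\phi.$$

The maximum principle for $-\Delta+1$ gives $U(z)\ge cU(0)(\phi(|z|)-\phi(\rho+1))$ for $1<|z|<\rho+1$. Thus $U(0)\le C\rho^ne^\rho U(x)$. It remains to use $\rho\le\theta pL/2$ and $M\ell^2\le\varepsilon$. ∎

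The restriction $\theta<1$ will be used through the fact that for every $m$

$$L^m\ell H\varepsilon^{p-1}=CL^{m+n}\varepsilon^{(1-\theta)p/2}\to0\quad\text{as }\varepsilon\to0. \tag{2.5}$$

## 3. Finite speed of propagation.

No sign condition is needed in this section.

**LEMMA 3.1.** *For each $r>0$ there are $C_r,\varepsilon_*>0$ with the following property. Let $\varepsilon_k\le\varepsilon\le\varepsilon_*$, $x_0\in\Omega$, and $R\ge r$. If $|u_k|\le\varepsilon$ a.e. in $\Omega\cap B(x_0,R)$, then*

$$|u_{k+1}|\le\varepsilon/2\quad\text{in }\Omega\cap B\big(x_0,R-\delta(\varepsilon)-C_r\ell(\varepsilon)\big).$$

*Proof.* Let $R_1>\operatorname{diam}\Omega$, $S=MR_1^n/(nr^{n-1})$, and $\kappa=1/\ell-2n/r$. For small $\varepsilon$ we have $\kappa\ge1/(2\ell)$ and $\kappa r\ge2$. Define a continuous nondecreasing function of $\rho=|x-x_0|$ by

$$Z(\rho)=M\ell^2+\frac{S\cosh(\kappa(\rho-r/2)^+)}{\kappa\sinh(\kappa(R-r/2))}\quad(\rho\le R),\qquad Z'(\rho)=\frac{M(R_1^n-\rho^n)^+}{n\rho^{n-1}}\quad(\rho>R).$$

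For $\rho<R$ we have $V_k\ge\ell^{-2}$, and $-\Delta Z+\ell^{-2}Z\ge M$ because $\kappa(\kappa+2n/r)\le\ell^{-2}$. For $R<\rho<R_1$ we have $-\Delta Z=M$. Further, $Z'(R-)=S\ge Z'(R+)$, and $\partial_\nu Z\ge0$ on $\partial\Omega$ by convexity.

Thus $Z$ is a weak Neumann supersolution of $-\Delta Z+V_kZ=M$, and $|u_{k+1}|\le Z$. If $h=\delta+C_r\ell\le r/2$, then

$$Z(R-h)\le M\ell^2+\frac{4S}\kappa e^{-\kappa h}\le M\ell^2+8Se^{n-C_r}\ell\varepsilon^{p/2}.$$

Since $\ell\varepsilon^{p/2}=\varepsilon/\sqrt{\beta p}$, the claim follows by choosing first $C_r$ large and then $\varepsilon_*$ small. ∎

Repeated application to balls centered at $x$ gives the speed limit.

**THEOREM 3.2.** *Let $r>0$ and $\varepsilon_k\equiv\varepsilon\le\varepsilon_*$. If $|u_j|\le\varepsilon$ a.e. outside a set $A$, then for all $k\ge1$*

$$|u_{j+k}(x)|\le\varepsilon\quad\text{whenever }\operatorname{dist}(x,A)\ge r+k(\delta+C_r\ell).$$

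## 4. The limit evolution.

In this section $\Omega$ is a rectangular box, $K=I$, and $\varepsilon_k\equiv\varepsilon$. We assume that $0\le f\in C(\bar\Omega)$ and $\bar f=\max f>0$. Functions and sets are extended by reflection to the torus $\mathbb T$ made of $2^n$ copies of $\Omega$. We write $\bar B_\tau$ for the closed ball of radius $\tau$ about the origin.

The scheme reads $u_{k+1}=Tu_k$, where $Tu=(-\Delta+1+w(u))^{-1}f$. By the maximum principle, for $y\ge0$

$$-\Delta y+y+Vy\le f\ \text{ and }\ V\ge w(u)\quad\Longrightarrow\quad y\le Tu, \tag{4.1}$$

and the same holds with all three inequalities reversed. Note that $w(u)\le w(v)$ whenever $0\le v\le\max(\varepsilon,u)$.

### 4.1. Minimizing movements with a speed limit.

For closed $D\subset\mathbb T$ let $\mathcal K(D)$ be the set of nonnegative $v\in H^1(\mathbb T)$ that vanish a.e. outside $D$. We use functionals of the form

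$$E[\gamma](v)=\int_{\mathbb T}\Big(\frac12|\nabla v|^2+\int_0^{v}\gamma(x,t)\,dt\Big)dx.$$

In all cases below $\gamma>0$ for $t>\bar f$, so minimizers take values in $[0,\bar f]$. We have the standard identity

$$E[\gamma_1](v_1\wedge v_2)+E[\gamma_2](v_1\vee v_2)=E[\gamma_1](v_1)+E[\gamma_2](v_2)-\int_{\{v_1>v_2\}}\int_{v_2}^{v_1}(\gamma_1-\gamma_2)\,dt\,dx.$$

It yields the following comparison principle.

**(C)** *Let $v_i$ minimize $E[\gamma_i]$ over $\mathcal K(D_i)$, where $D_1\subset D_2$ and $\gamma_1\ge\gamma_2$ on $D_1\times(0,\bar f]$. Then $v_1\vee v_2$ also minimizes $E[\gamma_2]$ over $\mathcal K(D_2)$. If $\gamma_1>\gamma_2$ on that set, then $v_1\le v_2$.*

The sets of minimizers considered below are compact in $L^2$, and by (C) they are closed under maxima. Hence each has a largest element.

For $b>0$ let $m_b(D)$ be the largest minimizer of $E[t-f+bpt^{p-1}]$ over $\mathcal K(D)$. It is nondecreasing in $D$ and nonincreasing in $b$, and $m_b(\operatorname{supp}m_b(D))=m_b(D)$. For symmetric $D$ it is symmetric. On $\Omega$ it is then the largest minimizer of (1.1), with $\beta=b$, among functions supported in $D$.

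Given a closed set $D_0\subset\bar\Omega$ and $\tau>0$, we alternately minimize and dilate the support:

$$z_j=m_b(D_j),\qquad S_j=\operatorname{supp}z_j,\qquad D_{j+1}=S_j+\bar B_\tau. \tag{4.2}$$

The $z_j$ are nondecreasing in $j$. Set $U^b_\tau(t)=z_{\lceil t/\tau\rceil}$. Two steps of size $\tau/2$ stay within the set allowed by one step of size $\tau$, so by induction $U^b_{\tau/2}\le U^b_\tau$. Hence

$$U^b(t)=\lim_{i\to\infty}U^b_{2^{-i}}(t),\qquad t>0,$$

exists in $L^2$. It is nondecreasing in $t$ and nonincreasing in $b$. Formally, its front has normal velocity one where the slope is positive, and it may slow down or stop only where the slope vanishes. We shall not use this description.

**THEOREM 4.1.** *Suppose that $u_0=m_\beta(D_0)$ is continuous. Let $t>0$, and let $u$ be an $L^2$ accumulation point of $u_{\lfloor t/\delta\rfloor}$ as $\varepsilon\to0$. Then*

$$U^{b}(t')\le u\le U^\beta(t'')\quad\text{for all }b>\beta\text{ and }0<t'<t<t''. \tag{4.3}$$

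*Moreover, there is an at most countable set $\mathcal N$, depending only on $\Omega,p,f,D_0$, such that if $\beta\notin\mathcal N$, then*

$$u_{\lfloor t/\delta\rfloor}\to U^\beta(t)\quad\text{in }L^2(\Omega)$$

*at every continuity point $t$ of $U^\beta$, and thus for all but countably many $t$.*

The continuity of $u_0$ holds, for example, if $D_0\subset\Omega$ is the closure of a Lipschitz domain [11, Chapter 7].

### 4.2. Barriers.

The barriers for both bounds in (4.3) are minimizers of auxiliary functionals. For this reason no regularity of the free boundary is required.

**LEMMA 4.2.** *Let $D$ be closed, $b_1\ge\beta$, and $0\le g\le f$. Let $a_\varepsilon$ be Carathéodory functions with $w(t)t\le a_\varepsilon(x,t)\le t/\ell^2$ for $t\ge0$, and set $A_\varepsilon(x,t)=\int_0^ta_\varepsilon(x,s)\,ds$. Suppose that as $\varepsilon\to0$*

$$A_\varepsilon\to b_1t^p\ \text{ uniformly on }D\times[0,\infty),\qquad\inf_{x\notin D}A_\varepsilon(x,t)\to\infty\ \text{ for each }t>0.$$

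*Let $y_\varepsilon$ minimize $E[t-g+a_\varepsilon]$ over $\mathcal K(\mathbb T)$. Then:*

(i) *$-\Delta y_\varepsilon+y_\varepsilon+a_\varepsilon(\cdot,y_\varepsilon)=g$.*

(ii) *$\{y_\varepsilon\}$ is bounded in $H^1$, and its $L^2$ accumulation points minimize $E[t-g+b_1pt^{p-1}]$ over $\mathcal K(D)$.*

(iii) *If $y_\varepsilon\to0$ in $L^2(O)$ with $O$ open, and $O'\subset O$ is compact, then $y_\varepsilon\le\varepsilon$ on $O'$ for small $\varepsilon$.*

*Proof.* Extend $a_\varepsilon$ oddly in $t$. Replacing $v$ by $|v|$ does not increase the functional. So $y_\varepsilon$ is an unconstrained minimizer, which gives (i).

Comparison with $0$ bounds $|y_\varepsilon|_{H^1}$ and $\int A_\varepsilon(x,y_\varepsilon)\,dx$. Hence accumulation points lie in $\mathcal K(D)$. To see that they are minimizers, compare $y_\varepsilon$ with a fixed $v\in\mathcal K(D)$, discard $A_\varepsilon\ge0$ outside $D$, and use lower semicontinuity.

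For (iii) we use the nondegeneracy argument of [5]. Choose a small $s>0$ with $O'+\bar B_s\subset O$. Since $-\Delta y_\varepsilon\le\bar f$, the mean value inequality shows that the maximum $\mu_\varepsilon$ of $y_\varepsilon$ on $O'+\bar B_s$ tends to zero.

Suppose that $y_\varepsilon(x_1)>\varepsilon$ for some $x_1\in O'$. On $\{y_\varepsilon>\varepsilon\}\cap B(x_1,s)$ we have $\Delta y_\varepsilon\ge\beta p\mu_\varepsilon^{p-1}-\bar f\ge2n$ for small $\varepsilon$. Thus $y_\varepsilon-|x-x_1|^2$ is subharmonic on this set and exceeds $\varepsilon$ at $x_1$. Once $\mu_\varepsilon<s^2$, it is at most $\varepsilon$ on the boundary, a contradiction. ∎

The next lemma is the main step. It provides approximate minimizers that the scheme can translate by $\theta\delta$ per step in any direction. We write $y^h=y(\cdot+h)$.

**LEMMA 4.3.** *Let $b>\beta$. There are $\rho>0$ and $\lambda>1$ such that for every closed $D$ there exist $y_\varepsilon\in C^1(\mathbb T)$, $0\le y_\varepsilon\le\bar f$, with the following properties.*

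(a) *For each $\theta\in(0,1)$ and small $\varepsilon$,*
$$-\Delta y_\varepsilon^h+y_\varepsilon^h+w(y_\varepsilon^{h+e})\,y_\varepsilon^h\le f/\lambda\quad\text{for }|h|\le\rho,\ |e|\le\theta\delta.$$

(b) *$(m_b(D)-y_\varepsilon)^+\to0$ in $L^2$.*

(c) *On each compact set disjoint from $D$, $y_\varepsilon\le\varepsilon$ for small $\varepsilon$.*

(d) *If $u_0$ is as in Theorem 4.1 and $D\subset\{u_0>0\}$, then $y_\varepsilon\le\max(\varepsilon,u_0)$ for small $\varepsilon$.*

*Proof.* Choose $b_1\in(\beta,b)$ and $0<\eta<\min(\bar f,(b-b_1)p\bar f^{\,p-1})$, and set $g=(f-\eta)^+$. By uniform continuity there are $\rho>0$ and $\lambda>1$ with

$$g^h\le(f-\eta/2)^+\le f/\lambda\quad\text{for }|h|\le\rho.$$

Let $\Lambda=1/(\ell L^3)$ and

$$a_\varepsilon(x,t)=\min\big\{t/\ell^2,\ \Lambda,\ b_1pt^{p-1}+\Lambda\chi(x,t)\big\},\qquad\chi(x,t)=\begin{cases}(2-t/\ell)^+,&x\in D,\\1,&x\notin D.\end{cases}$$

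For small $\varepsilon$ we have $\Lambda\ge b_1p\varepsilon^{p-1}$. Therefore $a_\varepsilon\ge w(t)t$, and

$$a_\varepsilon=\min\{t/\ell^2,\Lambda\}\ \text{ for }t\le\ell,\qquad a_\varepsilon\ge b_1pt^{p-1}\ \text{ for }t\ge\ell. \tag{4.4}$$

On $D\times[2\ell,\infty)$ the last inequality is an equality. Since $\Lambda\ell\to0$ and $\Lambda\to\infty$, Lemma 4.2 applies. Let $y=y_\varepsilon$ be a corresponding minimizer. Then (c) follows from parts (ii) and (iii). Property (b) follows from (ii) and (C), because $b_1pt^{p-1}-g<bpt^{p-1}-f$ for $0<t\le\bar f$.

For (a) it suffices, by (i), to show that

$$w(y(x+e))\,y(x)\le a_\varepsilon(x,y(x))\quad\text{for }|e|\le\theta\delta. \tag{4.5}$$

Let first $y(x)\le\ell$. The left side is at most $y(x)/\ell^2$. Lemma 2.2 applies to $y$ since $a_\varepsilon\le t/\ell^2$. It shows that the left side is also at most $\beta pH\varepsilon^{p-1}$, which is less than $\Lambda$ by (2.5). This proves (4.5) in the first case.

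Now let $y(x)>\ell$. We have $y\ge0$ and $|\Delta y|\le2\Lambda$ on $\mathbb R^n$. Comparing $y$ with its nonnegative harmonic replacement in a ball of radius $R$ gives $|\nabla y|\le C(y/R+\Lambda R)$ for all $R>0$. Hence $|\nabla y|^2\le C\Lambda y$, and

$$\sqrt{y(x+e)}\ge\sqrt{y(x)}-C\delta\sqrt\Lambda\ge(1-CL^{-1/2})\sqrt{y(x)}.$$

Since $b_1>\beta$, (4.5) follows from (4.4).

For (d) choose $s>0$ with $u_0>s$ on $D$, and let $\varphi=(y-\max(\varepsilon,u_0))^+$. By (c), for small $\varepsilon$ we have $u_0>s>\ell$ and $\varphi=y-u_0$ on $\{\varphi>0\}$. Use $u_0+\varphi$ as a competitor for $u_0$, and $y-\varphi$ as a competitor for $y$. Adding the two inequalities gives

$$0\le\int_{\{\varphi>0\}}\int_{u_0}^y\big(\beta pt^{p-1}-a_\varepsilon-f+g\big)\,dt\,dx.$$

The integrand is negative by (4.4), so $\varphi=0$. ∎

### 4.3. Proof of Theorem 4.1.

Each induction below is needed for a finite number of indices $j$ independent of $\varepsilon$, and $\varepsilon$ is taken small accordingly.

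*Step 1: The upper bound.* Consider (4.2) with $b=\beta$. Fix $\theta\in(0,1)$, and set $r=(1-\theta)\tau/3$ and $N=\lfloor\theta\tau/\delta\rfloor$. For $j\ge1$ let $Y_j$ be the largest minimizer in Lemma 4.2 for $D=D_j$, $g=f$, $b_1=\beta$, and

$$a_\varepsilon=w(t)t\ \text{ on }D_j,\qquad a_\varepsilon=t/\ell^2\ \text{ outside }D_j.$$

By (C), $u_0\le Y_1\le Y_2\le\cdots$. The accumulation points of $Y_j$ are at most $z_j$. Hence $Y_j\le\varepsilon$ outside $S_j+\bar B_r$ by Lemma 4.2(iii).

We claim that $u_k\le Y_j$ for $k\le jN$. Suppose that $u_{(j-1)N}\le Y_j$, and that $u_{(j-1)N}\le\varepsilon$ outside $S_{j-1}+\bar B_r$. Both hold for $j=1$. As $2r+N(\delta+C_r\ell)<\tau$, Theorem 3.2 gives $u_k\le\varepsilon$ outside $D_j$ for $(j-1)N\le k\le jN$.

For these $k$, the inequality $u_k\le Y_j$ implies $w(u_k)Y_j\ge a_\varepsilon(\cdot,Y_j)$. The reversed form of (4.1) then gives $u_{k+1}\le Y_j$. Thus $u_{jN}\le Y_j$, which yields both hypotheses for $j+1$ and proves the claim.

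Consequently $u\le z_j$ if $t<\theta j\tau$. Since $\theta$ and $\tau$ are arbitrary, $u\le U^\beta(t'')$.

*Step 2: The lower bound from a smaller initial set.* Let $b>\beta$, with $\rho,\lambda$ as in Lemma 4.3. Fix $\tau\le\rho/2$, $r\in(0,\tau/2)$, $\theta\in(0,1)$, and $s>0$. In this step $z_j,S_j,D_j$ denote the sequence (4.2) started from $\{u_0\ge s\}$. We may assume that $z_0\ne0$. Let $y_j$ be the function from Lemma 4.3 for $D_j$. By (a) and (4.1),

$$\max(\varepsilon,u_k)\ge y_j^h\ \ (|h|\le R)\quad\Longrightarrow\quad u_{k+1}\ge y_j^h\ \ (|h|\le\min(R+\theta\delta,2\tau)). \tag{4.6}$$

We claim that there are integers $k_j$ with $\theta\delta k_j\to2\tau+j(\tau+2r)$ such that

$$u_k\ge y_j^h\quad\text{for }|h|\le2\tau,\ k\ge k_j. \tag{4.7}$$

For $j=0$ this follows from (d) and (4.6). Assume (4.7) for $j$, fix $|h|\le\tau-2r$, and set

$$v_0=\max_{|h'|\le2\tau}y_j^{h'},\qquad v_1=\max(v_0,y_{j+1}^h),\qquad v_\sigma=(1-\sigma)v_0+\sigma v_1\quad(0\le\sigma\le1).$$

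The integral of $z_j$ over $B(x,r)$ has a positive minimum over $x\in S_j$. Hence (b) provides $c>0$, independent of $\varepsilon$ and $h$, such that

$$v_0\ge c>\varepsilon\quad\text{on }W=S_j+\bar B_{2\tau-r}.$$

By (c), $y_{j+1}^h\le\varepsilon$ outside $W$. Thus at each point outside $W$, either $v_0=v_1$ or $v_0\le v_1\le\varepsilon$.

By (a) with $e=0$, the translates that define $v_0$ and $v_1$ satisfy

$$-\Delta v+v+w(v)v\le f/\lambda. \tag{4.8}$$

In the sense of distributions, (4.8) is preserved under finite maxima, by Kato's inequality, and under uniform limits. So it holds for the Lipschitz functions $v_0$ and $v_1$. The function $w(t)t$ is linear on $[0,\varepsilon]$ and convex on $[\varepsilon,\infty)$, and at each point $v_0$ and $v_1$ lie in the same one of these intervals. Hence every $v_\sigma$ satisfies (4.8).

By (4.1), $\max(\varepsilon,u_k)\ge v_\sigma$ therefore implies $u_{k+1}\ge\lambda v_\sigma$. With $\kappa=(\lambda-1)c/\bar f$ we have, both on $W$ and outside it,

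$$\max(\varepsilon,\lambda v_\sigma)\ge v_{\min(\sigma+\kappa,1)}.$$

Thus $\max(\varepsilon,u_k)\ge y_{j+1}^h$ for $k=k_j+\lceil1/\kappa\rceil$ and all $|h|\le\tau-2r$. After another $\lceil(\tau+2r)/(\theta\delta)\rceil$ applications of (4.6) we obtain (4.7) for $j+1$.

Now use (4.7) with $h=0$ together with (b), and let $r\to0$ and $\theta\to1$. It follows that $u\ge z_j$ whenever $(j+2)\tau<t$.

*Step 3: Conclusion.* Let $b'>b$, and let $z_j'$ be the sequence (4.2) for $b'$ and the original set $D_0$. Since $m_b(D_0)\le u_0$, we have $(m_b(D_0)-s)^+\in\mathcal K(\{u_0\ge s\})$. Therefore $m_b(\{u_0\ge s\})$ increases, as $s\downarrow0$, to a minimizer for the parameter $b$ over $\mathcal K(D_0)$. By (C) this minimizer is at least $z_0'$.

By compactness, $\operatorname{supp}z_0'\subset S_0+\bar B_\tau$ for small $s$. Then $z_1\ge z_0'$, and inductively $z_{j+1}\ge z_j'$. Step 2 gives $u\ge U_\tau^{b'}(t')\ge U^{b'}(t')$ for dyadic $\tau\le\rho/2$ with $t'+4\tau<t$. As $b'>\beta$ is arbitrary, (4.3) is proved.

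Let $\mathcal N$ be the set of discontinuities of the monotone function

$$b\mapsto\int_0^\infty e^{-t}\int_\Omega U^b(t)\,dx\,dt.$$

If $\beta\notin\mathcal N$, then $U^b(t')\uparrow U^\beta(t')$ as $b\downarrow\beta$ for almost every $t'$. At a continuity point $t$ of $U^\beta$, (4.3) then forces $u=U^\beta(t)$. The iterates are precompact in $L^2$ by Lemma 2.1, so the whole family converges. ∎

### 4.4. Huygens' construction and the number of steps.

We next show that the speed limit is attained. Let $f_0>0$, and let $r$ be smaller than the shortest edge of $\Omega$. Denote by $\beta_0>0$ the supremum of those $b$ for which $E[t-f_0+bpt^{p-1}]$ takes a negative value on $\mathcal K(\bar B_r)$.

**COROLLARY 4.4.** *In Theorem 4.1, suppose that $f\ge f_0$, that $\beta<\beta_0$, and that $D_0=(A+\bar B_r)\cap\bar\Omega$ with $A\subset\bar\Omega$ compact and nonempty. Then*

$$U^\beta(t)=m_\beta(D_0+\bar B_t),\qquad\operatorname{supp}U^\beta(t)=D_0+\bar B_t.$$

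*Problem (1.1) has a unique solution $\bar u$. Let $t_*=\max_{\bar\Omega}\operatorname{dist}(\cdot,D_0)$. Then $u_{\lfloor t/\delta\rfloor}\to\bar u$ in $L^2(\Omega)$ for $t>t_*$, whereas $\bar u$ is not an accumulation point for $t<t_*$.*

*Proof.* Fix $b\in(\beta,\beta_0)$. By Schwarz symmetrization, $E[t-f_0+bpt^{p-1}]$ has a radially nonincreasing minimizer $v_*$ over $\mathcal K(\bar B_r)$, with value $E_*<0$. For $\sigma>1$ the value at $v_*(\cdot/\sigma)$ is at most $\sigma^nE_*<E_*$. Hence no such dilation is admissible, and $v_*>0$ in the open ball.

By (C), every minimizer for the parameter $\beta$ over $\mathcal K(D)$ dominates $v_*(\cdot-x_0)$ whenever $x_0+\bar B_r\subset D$. Thus it has support $D$ if $D$ is a union of such balls, and so $S_j=D_0+\bar B_{j\tau}$ in (4.2).

It follows that $U^\beta(t)$ is the decreasing limit of $m_\beta(D_0+\bar B_{t_i})$ with $t_i\downarrow t$. This limit is a minimizer over $\mathcal K(D_0+\bar B_t)$ by lower semicontinuity, and it dominates the largest one. The first assertion follows.

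Solutions $v$ of (1.1) are nonnegative since $f>0$. By the above, $0<c\le v\le\bar u:=m_\beta(\mathbb T)$. The function $\phi(\sigma)=J(v+\sigma(\bar u-v))$ satisfies $\phi(0)=\phi(1)$ and $\phi'(0)=\phi'(1)=0$. If $v\ne\bar u$, then $\phi'''>0$, so $\phi'<0$ on $(0,1)$, which is impossible.

Thus $\bar u$ is unique, and $m_b(\mathbb T)\to\bar u$ as $b\downarrow\beta$. For $t>t_*$, (4.3) gives $m_b(\mathbb T)\le u\le\bar u$ for all $b\in(\beta,\beta_0)$, so $u=\bar u$. For $t<t_*$ it shows that $u$ vanishes on an open set. ∎

*Remark* 4.5. In the sense of Corollary 4.4, and for general $\alpha$, the number of steps needed is

$$\big(2t_*+o(1)\big)\sqrt{\frac\beta{\alpha p}}\ \frac{\varepsilon^{p/2-1}}{\log(1/\varepsilon)}.$$

The leading term does not depend on $f$.

## 5. Descent along domain variations.

We return to the setting of section 2, in which the scheme need not preserve order. For $X\in C_c^\infty(\Omega;\mathbb R^n)$ let $\Phi_h=\mathrm{id}+hX$. The derivative of $J(u\circ\Phi_h^{-1})$ at $h=0$ is

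$$G(u)[X]=\int_\Omega\Big(\big(\tfrac12|\nabla u|^2+\beta|u|^p\big)\operatorname{div}X-\nabla u\cdot DX\nabla u-K^*(Ku-f)\,X\cdot\nabla u\Big)dx.$$

We call $u$ *stationary* if $G(u)=0$. Every local minimizer in $H^1(\Omega)\cap\mathcal C$ is stationary. These variations move the boundary of the support, and so they test its position.

**THEOREM 5.1.** *Suppose that the iterates are nonnegative. For every $X\in C_c^\infty(\Omega;\mathbb R^n)$ with $|X|\le1$ and every $\eta>0$ there is $\varepsilon_*>0$ such that*

$$d_k\ge\delta(\varepsilon_k)\big(|G(u_k)[X]|-\eta\big)\quad\text{for all }k\ge1\text{ with }\varepsilon_k\le\varepsilon_*. \tag{5.1}$$

*Further, let $\Omega'\subset\Omega$ be compact, $k\ge1$, and $\varepsilon_k$ small. For all $X$ supported in $\Omega'$ with $|X|\le1$ and $\delta(\varepsilon_k)|DX|_{L^\infty}^2\le1$,*

$$\Big|\int_\Omega\big(\nabla u_k\cdot DX\nabla u_k-\tfrac12|\nabla u_k|^2\operatorname{div}X\big)dx\Big|\le\frac{2d_k}{\delta(\varepsilon_k)}+C(1+|DX|_{L^1}). \tag{5.2}$$

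*Proof.* Write $u=u_k$ and $\varepsilon=\varepsilon_k$, and let $X$ be as in the second assertion. Fix $\theta\in(0,1)$ and set $h=\theta\delta$. For small $\varepsilon$ the maps $\Phi_s$, $0\le s\le h$, are diffeomorphisms of $\Omega$ with Jacobians in $[\frac12,2]$. We use $v=u\circ\Phi_h^{-1}$ as a competitor for $Q_k$.

The function $w(\xi)\xi^{2-p}$ is nondecreasing for $\xi>0$. This implies, for $s,t\ge0$, that

$$\int_s^t\big(w(s)-w(\xi)\big)\xi\,d\xi\le\frac2p\,w(s)(t-s)^2.$$

Indeed, for $t\ge s$ the integrand is at most $w(s)(\xi^2-s^2)/\xi\le2w(s)(\xi-s)$. For $t=\sigma s<s$ the integral is at most

$$w(s)s^2\int_\sigma^1\xi^{p-1}(1-\xi^{2-p})\,d\xi\le\frac2p\,w(s)s^2(1-\sigma)^2.$$

Consequently

$$Q_k(v)-J_\varepsilon(v)\le\frac2p\int_\Omega w(u)(v-u)^2dx\le\frac{4h}p\int_0^h\!\int_{\Omega'}w(u(\Phi_hx))\,|\nabla u(\Phi_sx)|^2\,dx\,ds.$$

Since $V_{k-1}\le\ell(\varepsilon_k)^{-2}$, Lemma 2.2 gives $w(u(\Phi_hx))\le w(u(\Phi_sx)/H)$. By (2.4) and (2.5),

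$$Q_k(v)-J_\varepsilon(v)\le Ch^2\int_\Omega w(u/H)|\nabla u|^2dx\le Ch^2H\varepsilon^{p-1}=o(h),$$

uniformly in $k$ and $X$. As $J_\varepsilon(u_{k+1})\le Q_k(u_{k+1})\le Q_k(v)$, we arrive at

$$d_k\ge J_\varepsilon(u)-J_\varepsilon(v)-o(h). \tag{5.3}$$

We now expand the right side. With $\mathcal E(u)=\frac12|\nabla u|^2+\Psi_\varepsilon(u)$, a change of variables gives

$$\int_\Omega\big(\mathcal E(v)-\mathcal E(u)\big)dx=h\int_\Omega\big(\mathcal E(u)\operatorname{div}X-\nabla u\cdot DX\nabla u\big)dx+O(h^2|DX|^2_{L^\infty}).$$

Moreover, $|v-u|_{L^2}\le Ch$, so the tracking term changes by $O(h)$. Since $u$ is bounded in $L^\infty$, (5.3) with $\theta=\frac12$ and $\pm X$ proves (5.2).

Now fix $X$. For smooth $\varphi$, a change of variables shows that

$$\int_\Omega\varphi\,\Big(\frac{v-u}h+X\cdot\nabla u\Big)dx\to0\quad\text{as }h\to0,$$

uniformly over bounded sets of $u$ in $H^1$. The bracket is bounded in $L^2$, so the convergence is also uniform for $\varphi$ in compact subsets of $L^2$. By Lemma 2.1 the functions $K^*(Ku_k-f)$ lie in such a subset. Hence

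$$J_\varepsilon(v)-J_\varepsilon(u)=hG(u)[X]+o(h).$$

Applying (5.3) to $\pm X$ gives $d_k\ge\theta\delta(|G(u)[X]|-o(1))$. Since $G(u_k)[X]$ is bounded, (5.1) follows for $\theta$ close to $1$. ∎

If the iterates change sign, Lemma 2.2 is not available. We then obtain a corresponding bound with $\ell$ in place of $\delta$.

**THEOREM 5.2.** *Let $\mathcal C=L^2(\Omega)$. For $k\ge1$ and $X\in C_c^\infty(\Omega;\mathbb R^n)$ with $|X|\le1$,*

$$|G(u_{k+1})[X]|\le\frac{3d_k}{\ell(\varepsilon_k)}+C\varepsilon_k^{p/2}(1+|DX|_{L^1}).$$

*Proof.* Let $\varepsilon=\varepsilon_k$. Replacing $\beta|u|^p$ by $\Psi_\varepsilon(u)$ changes $G$ by at most $C\varepsilon^p|DX|_{L^1}$. After this replacement, integration by parts and (1.2) turn $G(u_{k+1})[X]$ into

$$\int_\Omega\big(w(u_k)-w(u_{k+1})\big)u_{k+1}\,X\cdot\nabla u_{k+1}\,dx.$$

Since $w(t)$ is nonincreasing and $w(t)t^2$ is nondecreasing in $|t|$,

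$$|(w(s)-w(t))t|\le\begin{cases}w(s)(t^2-s^2)/|t|\le2w(s)|t-s|,&|t|>|s|,\\ w(t)|t|(s^2-t^2)/s^2\le2\sqrt{w(s)w(t)}\,|t-s|,&|t|<|s|.\end{cases}$$

Put $N_0=|\sqrt{V_k}(u_{k+1}-u_k)|_{L^2}$ and $N_1=|\nabla(u_{k+1}-u_k)|_{L^2}$. By (2.2), $N_0^2+N_1^2\le2d_k$. The integral above is bounded in absolute value by

$$2N_0\Big(\big|\sqrt{w(u_k)}\nabla u_{k+1}\big|_{L^2}+\big|\sqrt{w(u_{k+1})}\nabla u_{k+1}\big|_{L^2}\Big).$$

In the first norm write $\nabla u_{k+1}=\nabla(u_{k+1}-u_k)+\nabla u_k$, and apply (2.4) to $u_k$ and $u_{k+1}$. This gives the bound

$$2N_0\Big(\frac{N_1}\ell+C\varepsilon^{(p-1)/2}\Big)\le\frac{3d_k}\ell+C\ell\varepsilon^{p-1}.$$

As $\ell\varepsilon^{p-1}=C\varepsilon^{p/2}$, the claim follows. ∎

*Remark* 5.3. For fixed small $\varepsilon$ and nonnegative iterates, (2.2) and (5.1) show that the index $k\in\{1,\dots,N\}$ with the least $d_k$ satisfies

$$|G(u_k)[X]|\le\frac{J_\varepsilon(u_0)}{N\delta}+\eta.$$

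Thus $O(1/\delta)$ steps suffice for any fixed tolerance and test field, for every $K$ satisfying (2.1).

## 6. Continuation in $\varepsilon$.

By sections 3 and 5, the sum $\sum_k\delta(\varepsilon_k)$ plays the role of the total distance available to the front.

**THEOREM 6.1.** *Let $\varepsilon_k\downarrow0$.*

(i) *Suppose that the iterates are nonnegative and $\sum_k\delta(\varepsilon_k)=\infty$, or else that $\sum_k\ell(\varepsilon_k)=\infty$. Then there is a subsequence along which $G(u_k)[X]\to0$ for every $X\in C_c^\infty(\Omega;\mathbb R^n)$. If $n\le2$, all weak $H^1$ accumulation points of this subsequence are stationary.*

(ii) *Suppose that $\sum_k\delta(\varepsilon_k)<\infty$. Then for $K=I$ there are a constant $f>0$, $\beta>0$, $u_0\ge0$, and a field $X$ such that $\limsup_kG(u_k)[X]<0$ and no weak $H^1$ accumulation point is stationary.*

The convergence of these series does not depend on $\beta$.

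*Proof of* (i). Since $\sum d_k<\infty$, we have $d_k/\delta(\varepsilon_k)\to0$, respectively $d_k/\ell(\varepsilon_k)\to0$, along a subsequence. The first assertion follows from Theorem 5.1, or from Theorem 5.2 after a shift of the index.

For the second assertion it suffices to show that the gradients of this subsequence are precompact in $L^2_{loc}$. They are precompact in $L^1_{loc}$, because $u_k$ is bounded in $H^1$ and $\Delta u_k$ is bounded in $L^1$. By Vitali's theorem it remains to prove that $|\nabla u_k|^2$ is locally equi-integrable. For $n=1$ the derivatives are uniformly bounded, and we are done.

Let $n=2$ and identify $\mathbb R^2$ with $\mathbb C$. Let $u$ be a member of the subsequence, and $\varepsilon$ the parameter that appears with it in Theorem 5.1 or 5.2. The Hopf differential $\phi=(\partial_1u-i\partial_2u)^2$ satisfies $|\phi|=|\nabla u|^2$, and the integrand in (5.2) equals $\operatorname{Re}(\phi\,\bar\partial X)$.

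Fix a real $\zeta\in C_c^\infty(\Omega)$ and $q=24$, and let $\varrho$ be a radial mollifier at scale $\varepsilon^3$. For $\psi$ in the unit ball of $L^q(\Omega;\mathbb C)$ set $X=\zeta\,\varrho*P\psi$, where $P$ is the Cauchy transform. We have $\bar\partial P\psi=\psi$ and $|P\psi|_{L^\infty}+|DP\psi|_{L^q}\le C$ [4, Chapter 4]. Hence

$$|X|_{L^\infty}+|DX|_{L^1}\le C,\qquad\delta|DX|_{L^\infty}^2\le C\delta\varepsilon^{-12/q}\to0.$$

Now (5.2), or Theorem 5.2, gives $|\operatorname{Re}\int\phi\,\bar\partial X\,dx|\le C$. Since $\bar\partial X=\zeta\,\varrho*\psi+O(1)$, duality shows that $\varrho*(\zeta\phi)$ is bounded in $L^{q/(q-1)}$.

On the other hand, $|\Delta u|\le C\varepsilon^{-2}$ by (2.3). The interior $H^2$ estimate therefore gives

$$|\zeta\phi-\varrho*(\zeta\phi)|_{L^1}\le C\varepsilon^3|\nabla(\zeta\phi)|_{L^1}\le C\varepsilon.$$

Thus the functions $\zeta\phi$ are equi-integrable.

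*Proof of* (ii). Let $\bar B(x_0,3r)\subset\Omega$, and let $u_0\ge0$ be smooth, nonzero, and supported in $B(x_0,r)$. Take $\beta=1$ and a constant $f$ so large that $J(u_0)\le J(0)-2$.

Replacing $(u_0,f,\beta)$ by $(\sigma u_0,\sigma f,\sigma^{2-p}\beta)$ amounts, up to the factor $\sigma$ in the iterates, to replacing $\varepsilon_k$ by $\varepsilon_k/\sigma$. Moreover,

$$\delta(\varepsilon/\sigma)\le\sigma^{p/2-1}(1+\log\sigma)\,\delta(\varepsilon)\quad\text{for }\sigma\ge1,\ \varepsilon\le1/e. \tag{6.1}$$

We may therefore keep the data fixed and assume that $\varepsilon_0$ and $\sum\delta(\varepsilon_k)$ are as small as we wish.

Let $\hat\varepsilon_k=\max_{j\le k}2^{j-k}\varepsilon_j$. Then $\varepsilon_k\le\hat\varepsilon_k\to0$ and $\hat\varepsilon_{k+1}\ge\hat\varepsilon_k/2$. By (6.1), $\sum\delta(\hat\varepsilon_k)\le C\sum\delta(\varepsilon_k)$. So we may assume that

$$\sum_k\big(\delta(\hat\varepsilon_k)+C_r\ell(\hat\varepsilon_k)\big)\le r,\qquad J(u_k)\le J_{\varepsilon_0}(u_0)\le J(0)-1.$$

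Apply Lemma 3.1 repeatedly, starting from the balls $B(x,2r)$ with $|x-x_0|\ge3r$. It gives $|u_k|\le\hat\varepsilon_k$ outside $B(x_0,3r)$. By (2.4), the integral of $|\nabla u_k|^2$ over that region tends to zero.

Choose $X\in C_c^\infty(\Omega;\mathbb R^n)$ with $X=x-x_0$ on $B(x_0,3r)$. Since $f$ is constant,

$$G(u)[X]=\int_\Omega\Big(\big(\tfrac12|\nabla u|^2+\beta|u|^p+\tfrac12u^2-fu\big)\operatorname{div}X-\nabla u\cdot DX\nabla u\Big)dx.$$

Hence $G(u_k)[X]\le n(J(u_k)-J(0))+o(1)\le-n+o(1)$. A weak accumulation point $u$ vanishes outside $B(x_0,3r)$ and satisfies $J(u)\le J(0)-1$. The same formula gives $G(u)[X]\le-n$. ∎

*Remark* 6.2. For $\varepsilon_k=(k+2)^{-\gamma}$ with $\gamma>0$, both series in (i) diverge if and only if $\gamma\le2/(2-p)$. For power laws the threshold is therefore exact whatever the sign of the iterates. Every geometrically decreasing sequence falls under (ii).

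*Remark* 6.3. Three questions are not settled here. The first is whether Theorem 5.1 holds for iterates that change sign. The second is whether the restriction $n\le2$ in Theorem 6.1(i) can be removed. The third is whether Theorem 4.1 extends to operators $K$ for which the scheme does not preserve order.
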